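# Variational Autoencoders with Dependent Sources: Identifiability without a Factorized Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Khemakhem et al. (2020a) proved that a deep latent-variable model with $n$ sources is identifiable when its prior is a product of $k$-parameter exponential families given an observed variable $u$, and $u$ takes $nk+1$ suitably different values. We show that, for generic sufficient statistics, the factorization is not needed. The statistics may enter the log-prior through any $u$-dependent polynomial or standard neural network, so all sources may interact and every interaction may change with $u$. The sources are still determined up to permutation and componentwise maps, even if the decoder is only measurable and injective. For almost every analytic perturbation of smooth statistics, as few as $n+2$ values of $u$ suffice, whatever the size of the networks. For a residual set of Hölder continuous statistics, as few as two suffice, whatever the number of sources. Counterexamples show that genericity cannot be dropped and that the threshold in our rank condition cannot be lowered. The proof counts independent real numbers on a random grid in latent space.

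## 1 INTRODUCTION

A variational autoencoder (VAE; Kingma and Welling, 2014) describes data as a noisy nonlinear image of a few latent variables. A good fit says little about those variables, because very different latent descriptions can produce the same observations (Hyvärinen and Pajunen, 1999). To interpret the latents, one needs an identifiability theorem.

Khemakhem et al. (2020a) proved such a theorem for their model iVAE, building on nonlinear independent component analysis (ICA; Hyvärinen and Morioka, 2016; Hyvärinen et al., 2019). Its central hypothesis is that the latents, or *sources*, are independent given an observed variable $u$, whose values we call *environments*. This excludes sources that influence each other, share a hidden cause, or are jointly selected into the sample.

Later work admits particular kinds of dependence. Khemakhem et al. (2020b) allow a dependent base measure, so the interactions cannot change with $u$. Lu et al. (2022) add piecewise linear functions of the latents to the statistics, and each added statistic costs an environment. Zhang et al. (2024) and Ng et al. (2025) use a latent graph, and recover each variable up to mixing with some of its neighbours. Other results require interventions on each latent separately (von Kügelgen et al., 2023) or a piecewise affine decoder (Kivva et al., 2022; Wu, 2026).

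In this paper we keep one feature of the iVAE prior: each source is seen through its own univariate statistics. We let these statistics interact through an arbitrary finite network, which can differ between environments. If the statistics are generic and a rank condition holds, the sources and their joint distribution are identifiable. No graph, sparsity or intervention is assumed. The rank condition is weaker than that of iVAE, and for rough statistics it can be met with two environments.

The price is the genericity of the statistics, which some classical families lack. We show that this price cannot be avoided for general networks. For ReLU networks we prove a companion result that covers Gaussian statistics.

## 2 UNIDENTIFIABILITY OF MODELS WITH DEPENDENT SOURCES

### 2.1 Deep latent variable models

Let $z\in\mathbb R^n$, $n\ge2$, be latent, and let $x\in\mathbb R^d$ and $u\in\{0,\dots,m\}$ be observed, with
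$$x=f(z)+\varepsilon .\tag{1}$$
The decoder $f$ is injective. The noise $\varepsilon$ is independent of $(z,u)$ and has a fixed law, possibly a point mass. The iVAE prior is
$$p(z\mid u)\propto\prod_{i=1}^n Q_i(z_i)\exp\langle\lambda_i(u),T_i(z_i)\rangle,\qquad T_i:\mathbb R\to\mathbb R^k.\tag{2}$$
Write $T(z)=(T_1(z_1),\dots,T_n(z_n))$. Let $L$ be the $nk\times m$ matrix with columns $\lambda(u)-\lambda(0)$.

The main theorem of Khemakhem et al. (2020a) assumes that $L$ has rank $nk$, along with mild conditions on $T$ and the noise. It concludes that $p(x\mid u)$ determines $T\circ f^{-1}$ up to an invertible affine map, a relation they write $\sim_A$. Under further hypotheses they reduce the matrix to a block permutation, written $\sim_P$.

### 2.2 Identifiability

For any diffeomorphism $h$, the decoder $f\circ h$ and the latent vector $h^{-1}(z)$ produce the same data as $f$ and $z$. With unrestricted decoders, identifiability must therefore come from a class of priors that such maps do not preserve.

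Simply replacing the exponent in (2) by a neural network of $z$ destroys identifiability, because a linear $h$ can be absorbed into the first layer. More environments do not help. The question is how much dependence can be allowed before this happens.

## 3 AN IDENTIFIABLE MODEL BASED ON INTERACTING STATISTICS

### 3.1 Definition of the model

We replace (2) by
$$p(z\mid u)=\frac{Q(z)}{N(u)}\exp E_u\big(T_1(z_1),\dots,T_n(z_n)\big).\tag{3}$$
Here $Q$ is any positive Borel function on $\mathbb R^n$, the statistics $T_i:\mathbb R\to\mathbb R^k$ are Borel, and $N(u)<\infty$ is the normalizing constant. The *energies* $E_u:\mathbb R^{nk}\to\mathbb R$ are required to be tame.

A set or function is *tame* if it is definable, with real parameters, in $(\mathbb R,<,+,\cdot,\exp)$. Polynomials are tame. So is every finite network built from affine maps, products, maxima, and ReLU, tanh, sigmoid, softplus or softmax units, with arbitrary real weights. No bound on the architecture is assumed.

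The prior (2) is the case where $Q$ is a product and each $E_u$ is linear.

### 3.2 Identifiability results

We call the statistics *free* if their values at different points satisfy no unexpected tame equations. Section 4 defines two versions, indexed by $\delta\in\{0,1\}$. Generic smooth statistics are $1$-free, and generic Hölder statistics are $0$-free.

Our variability condition says that, for each nonempty set $J$ of sources, their statistics move the vector of log-likelihood ratios in more than $\delta|J|$ directions. For $\delta=0$, this only says that each source affects some likelihood ratio.

Under these conditions, a second model of the form (1), (3) that fits the data has the true sources as its latents, up to order and componentwise maps. The second model must either be smoothly related to the first or, with one more rank condition, use no more statistics per source. Its statistics need not be free, and its networks may be much larger than the true ones.

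### 3.3 Interpretation as nonlinear ICA

Nonlinear ICA looks for coordinates in which the log-likelihood ratios are *sums* of univariate functions. Its proofs usually exploit the vanishing of mixed second derivatives. In (3), none of these derivatives has to vanish.

We use a weaker feature of sums. On a $K\times K$ grid, all values of a tame function of univariate features are computed from $O(K)$ real numbers. If a true source varied along both axes of the grid, the likelihood ratios would contain on the order of $K^2$ independent numbers. Hence the axes of any model that fits the data must follow the true sources.

## 4 IDENTIFIABILITY THEORY

Supplementary Material B contains the proofs for this section.

**Notations.** Let $P_u$ be the law (3), and set
$$\Psi=(E_1-E_0,\dots,E_m-E_0):\mathbb R^{nk}\to\mathbb R^m.$$
Its argument $t=(t_1,\dots,t_n)$ has blocks $t_i\in\mathbb R^k$. For $J\subset[n]=\{1,\dots,n\}$, the $m\times k|J|$ Jacobian in the blocks $J$ is $\partial_J\Psi$, and $T_J(z)=(T_i(z_i))_{i\in J}$. Tildes mark a second model. "Almost every" (a.e.) and "conull" refer to Lebesgue measure.

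For a finite tuple $a$ of reals, $\operatorname{rk}(a)$ is the least dimension of a set that contains $a$ and is definable without parameters. It is the analogue of transcendence degree, with tame equations in place of polynomial ones. Supplementary Material A lists its properties.

### 4.1 General results

**Definition 1.** Two models are *componentwise equivalent* if they have the same number of latents and there is a map
$$h(\tilde z)=\big(\psi_1(\tilde z_{\pi(1)}),\dots,\psi_n(\tilde z_{\pi(n)})\big)$$
such that $\tilde f=f\circ h$ a.e. and $h$ sends $\tilde P_u$ to $P_u$ for all $u$. Here $\pi$ is a permutation, and each $\psi_i$ is Borel and injective on a conull set.

A *site* is a pair $(i,s)\in[n]\times\mathbb R$. The sites of a point $z$ are the $n$ pairs $(i,z_i)$. For a finite set $F$ of sites, $T(F)\in\mathbb R^{k|F|}$ lists the vectors $T_i(s)$ with $(i,s)\in F$.

**Definition 2.** Let $\delta\in\{0,1\}$. The statistics are *$\delta$-free* if there is a conull Borel set $\Omega\subset\mathbb R$ with the following property. For every $q\ge0$ and a.e. $(z^1,\dots,z^q)\in\mathbb R^{nq}$,
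$$\operatorname{rk}T(F)\ \ge\ k|F|-\delta\,|F\setminus F_0|\qquad\text{for all finite }F\subset[n]\times\Omega,\tag{4}$$
where $F_0$ is the set of sites of $z^1,\dots,z^q$.

By sliding a site along a smooth curve $T_i$, one can expect to solve one equation. For $\delta=1$, inequality (4) says that no more can be achieved, and that the randomly placed sites in $F_0$ contribute nothing.

**Theorem 1.** *Consider a model (1), (3), and assume the following.*

*(i) The characteristic function of $\varepsilon$ is nonzero on a dense set.*

*(ii) The decoder $f$ is Borel and injective.*

*(iii) The statistics are $\delta$-free.*

*(iv) For a.e. $z$ and every nonempty $J\subset[n]$,*
$$\operatorname{rank}\partial_J\Psi(T(z))>\delta|J|.$$

*Let a second model of the form (1), (3) have the same noise law and the same law of $x$ given each $u$. It has $\tilde n\ge n$ latents, a Borel injective decoder, $\tilde k$ arbitrary Borel statistics per latent, and arbitrary tame energies. Suppose that one of the following holds.*

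*(a) $\tilde f=f\circ h$ for a $C^1$ diffeomorphism $h$ of $\mathbb R^n$.*

*(b) $\tilde k\le k$, and $\operatorname{rank}\partial_{\{i\}}\Psi(T(z))=k$ for every $i$ and a.e. $z$.*

*Then $\tilde n=n$ and the two models are componentwise equivalent.*

The derivatives in (iv) exist for a.e. $z$, by Lemma 2. Case (a) is the usual setting, in which both decoders are diffeomorphisms onto the same manifold. It does not require $k$ to be known. Case (b) does not even require continuous decoders.

For linear energies, $\partial_J\Psi=L_J^\top$, where $L_J$ consists of the rows of $L$ belonging to the sources in $J$.

**Corollary 1.** *In case (b), suppose that $\tilde k=k$ and both models have linear energies. Then $T_i(z_i)=M_i\tilde T_{\pi(i)}(\tilde z_{\pi(i)})+c_i$ for a.e. $\tilde z$, where $z=h(\tilde z)$ and each $M_i$ is invertible. That is, $\sim_P$ holds almost everywhere.*

If $k>\delta$, the iVAE condition $\operatorname{rank}L=nk$ implies both (iv) and the rank condition in (b). For such free statistics, Theorem 1 therefore has a larger model class, weaker variability and regularity hypotheses, and a stronger conclusion than the main theorem of Khemakhem et al. (2020a).

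### 4.2 Genericity of free statistics

Any smooth family, including the Gaussian one, becomes free after an arbitrarily small perturbation.

**Theorem 2 ($\delta=1$).** *Let $T^0$ be any $C^1$ statistics, and let $\sigma_l>0$ satisfy $\sum_l l\sigma_l<\infty$. Put*
$$T_{i,j}(s)=T^0_{i,j}(s)+\sum_{l\ge0}\sigma_l\,\xi_{ijl}\,(\tanh s)^l,$$
*where the $\xi_{ijl}$ are independent and uniform on $[-1,1]$. Then $T$ is almost surely $1$-free.*

This perturbation is real analytic and bounded by $\sum_l\sigma_l$.

For $0<\alpha<1$, let $H_\alpha$ be the closure of the compactly supported Lipschitz maps $G=(G_1,\dots,G_n):\mathbb R\to\mathbb R^{nk}$ in the norm
$$\sup_s|G(s)|+\sup_{s\ne s'}\frac{|G(s)-G(s')|}{|s-s'|^\alpha}.$$

**Theorem 3 ($\delta=0$).** *Let $T^0$ be any locally Lipschitz statistics. For all $G$ in a dense $G_\delta$ subset of $H_\alpha$, the statistics $T_i=T_i^0+G_i$ are $0$-free.*

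Freeness is a property of $T$ alone. Once it holds, Theorem 1 applies simultaneously to every decoder, every base measure and every choice of energies that meets the rank conditions. Section 5 shows that these conditions can be met with the following numbers of environments.

| Result | Prior | Environments |
|---|---|---|
| Khemakhem et al. (2020a) | factorized, (2) | $nk+1$ |
| Theorem 1(a), $\delta=1$, $k\ge2$ | interacting, (3) | $n+2$ |
| Theorem 1(b), $\delta=1$, $k\ge2$ | interacting, (3) | $\max(n+2,\,k+1)$ |
| Theorem 1(a), $\delta=0$ | interacting, (3) | $2$ |
| Theorem 1(b), $\delta=0$ | interacting, (3) | $k+1$ |

### 4.3 Non-generic statistics and remaining indeterminacies

If both models use ReLU networks, curvature can replace freeness, at the cost of the full iVAE rank condition. We call a map *piecewise affine* if it is affine on each of finitely many polyhedra covering its domain.

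**Theorem 4.** *Consider two models (1), (3) with $n$ latents, Borel injective decoders, a common noise law satisfying (i), and the same law of $x$ given each $u$. Assume that $\Psi$ and $\tilde\Psi$ are piecewise affine. Assume also that, for a.e. $z$, the point $T(z)$ lies in a piece where the matrix of $\Psi$ has rank $nk$. Put $h=f^{-1}\circ\tilde f$.*

*Then finitely many Borel sets cover almost all of $\mathbb R^n$, and on each of them $T\circ h=M\tilde T+c$ for constant $M$ and $c$.*

*If moreover $h$ is a $C^1$ diffeomorphism of $\mathbb R^n$, and each $T_i$ is $C^2$ with $T_i',T_i''$ linearly independent on a dense set, then the models are componentwise equivalent.*

This covers the Gaussian statistics $T_i(s)=(s,s^2)$. For linear energies there is a single piece, and the first conclusion is the affine relation of the iVAE theorem.

The next result marks the limits of Theorem 1.

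**Proposition 1.** *Consider a model (1), (3) satisfying (ii). In each of the following cases, some second model has the same observed laws but is not componentwise equivalent to it.*

1. *$T$ is tame. Here $h$ can be linear, with $\tilde k=1$.*
2. *$\Psi$ does not depend on $t_1$; or $m=n$ and $\Psi\circ T$ is a $C^1$ diffeomorphism of $\mathbb R^n$. Here $h$ can be a $C^1$ diffeomorphism, with $\tilde k\le k$.*
3. *$m=1$ and $\Psi\circ T$ is locally Lipschitz. Here $h$ is Borel, with $\tilde k=k$.*
4. *The model is arbitrary, $h$ may be Borel, and $\tilde k=2k$ is allowed.*

Part 1 shows that (iii) cannot be omitted. Part 2 shows that $>$ cannot be replaced by $\ge$ in (iv), for either $\delta$. For an instance with $\delta=1$, take $T^0_{i,1}(s)=s$ and $\sum_l l\sigma_l<1$ in Theorem 2, with Gaussian $Q$, $E_0=0$ and $E_u(t)=t_{u,1}$ for $1\le u\le n$.

Part 3 shows that identification of Borel decoders from two environments, which is generic for $k=1$ at every Hölder exponent below one, fails for Lipschitz log-likelihood ratios. Part 4 shows that some condition like (a) or (b) is needed.

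## 5 EXAMPLES

The rank conditions are easy to check when $\Psi$ is real analytic. A minor of its Jacobian that is nonzero at one point vanishes only on a tame set of lower dimension. By Lemma 2, $T(z)$ avoids that set for a.e. $z$. So it is enough to check the ranks at a single point $t$. Throughout this section the statistics are free and the priors are normalizable.

**Fully connected latent fields.** Take
$$E_u(t)=\langle\lambda(u),t\rangle+t^\top W(u)\,t.$$
The Jacobian of $\Psi$ at $0$ is $L^\top$. Thus (iv) holds for *every* choice of couplings $W(u)$ as soon as $\operatorname{rank}L_J>\delta|J|$ for all nonempty $J$.

Almost every $L$ satisfies $\operatorname{rank}L_J=\min(m,k|J|)$ for all $J$, which gives the table above. Componentwise equivalence preserves conditional independence, so the latent Markov network of each environment is also identified, even when it is complete.

**Network interactions.** Take $E_u(t)=\langle\lambda(u),t\rangle+g_u(t)$ for fixed networks $g_u$. If they have analytic activations, the same ranks are attained at $t=0$ for a.e. $L$. If they are ReLU networks, their Jacobians take finitely many values, so for a.e. $L$ these ranks are attained on every piece. The size of the networks never affects the number of environments.

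**Two environments.** Take $k=m=1$ and $0$-free statistics. Let $E_1-E_0$ be tame and real analytic. Among models with $n$ latents, scalar statistics and Borel injective decoders, the model is identifiable *if and only if* $E_1-E_0$ depends on each of its $n$ arguments. This follows from Theorem 1(b) and part 2 of Proposition 1, assuming (i).

## 6 CONCLUSION

For generic statistics, the identifiability of iVAE does not depend on conditional independence. It is enough that the likelihood ratios are tame functions of univariate features of the sources. Dense, changing interactions can then be allowed, with a number of environments that does not grow with their complexity.

As in iVAE, the noise law is fixed and the statements concern exact equality of distributions. We prove no estimation rates. Since networks can approximate functions that they cannot represent, such rates would require further restrictions on the model class.

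## References

Barański, K., Gutman, Y., and Śpiewak, A. (2020). A probabilistic Takens theorem. *Nonlinearity*, 33.

Barański, K., Gutman, Y., and Śpiewak, A. (2023). Regularity of almost-surely injective projections in Euclidean spaces. arXiv:2301.11918.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Federer, H. (1969). *Geometric Measure Theory*. Springer.

Hrushovski, E. (1993). A new strongly minimal set. *Annals of Pure and Applied Logic*, 62.

Hyvärinen, A. and Morioka, H. (2016). Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*.

Hyvärinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12.

Hyvärinen, A., Sasaki, H., and Turner, R. (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*.

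Kechris, A. (1995). *Classical Descriptive Set Theory*. Springer.

Khemakhem, I., Kingma, D., Monti, R., and Hyvärinen, A. (2020a). Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*.

Khemakhem, I., Monti, R., Kingma, D., and Hyvärinen, A. (2020b). ICE-BeeM: Identifiable conditional energy-based deep models based on nonlinear ICA. *NeurIPS*.

Kingma, D. and Welling, M. (2014). Auto-encoding variational Bayes. *ICLR*.

Kivva, B., Rajendran, G., Ravikumar, P., and Aragam, B. (2022). Identifiability of deep generative models without auxiliary information. *NeurIPS*.

von Kügelgen, J., et al. (2023). Nonparametric identifiability of causal representations from unknown interventions. *NeurIPS*.

Le Gal, O. (2010). A generic condition implying o-minimality for restricted $C^\infty$-functions. *Annales de la Faculté des Sciences de Toulouse*, 19.

Lu, C., Wu, Y., Hernández-Lobato, J. M., and Schölkopf, B. (2022). Invariant causal representation learning for out-of-distribution generalization. *ICLR*.

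Manring, I. and Huang, K. (2026). Kinks vs. smoothness: Identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926.

Montagna, F. and Locatello, F. (2026). Causal learning with the invariance principle. arXiv:2605.13589.

Mycielski, J. (1964). Independent sets in topological algebras. *Fundamenta Mathematicae*, 55.

Ng, I., Xie, S., Dong, X., Spirtes, P., and Zhang, K. (2025). Causal representation learning from general environments under nonparametric mixing. *AISTATS*; arXiv:2604.23800.

Pillay, A. (1988). On groups and fields definable in o-minimal structures. *Journal of Pure and Applied Algebra*, 53.

Wilkie, A. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 9.

Wu, P. (2026). Beyond ICA: Identifiability by symmetry breaking. arXiv:2607.23182.

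Xi, Q. and Bloem-Reddy, B. (2023). Indeterminacy in generative models: Characterization and strong identifiability. *AISTATS*.

Yang, X., et al. (2022). Nonlinear ICA using volume-preserving transformations. *ICLR*.

Zhang, K., Xie, S., Ng, I., and Zheng, Y. (2024). Causal representation learning from multiple distributions: A general setting. *ICML*.

Zilber, B. (2002). A theory of a generic function with derivations. *Contemporary Mathematics*, 302.

---

# Supplementary Material

## A LEMMAS FOR TAME FUNCTIONS AND FREE STATISTICS

### A.1 Tame functions

For $C\subset\mathbb R$, a set is *$C$-definable* if it is defined by a first-order formula in $(\mathbb R,<,+,\cdot,\exp)$ with parameters from $C$. Let $\operatorname{cl}(C)$ be the set of reals $x$ such that $\{x\}$ is $C$-definable. For a finite tuple $a$, let $\operatorname{rk}(a\mid C)$ be the least dimension of a $C$-definable set containing $a$. We identify tuples with their sets of entries when convenient. A $C$-definable map sends $a$ into $\operatorname{cl}(C,a)$.

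This structure is o-minimal (Wilkie, 1996). We use the following standard consequences (van den Dries, 1998, Chapters 3, 4 and 7; Pillay, 1988, Section 1).

**(F1)** A tame set is a finite union of $C^1$ submanifolds. Its dimension is the largest of their dimensions, and equals that of its closure. A tame map on $\mathbb R^p$ is $C^1$ outside a closed tame set of dimension less than $p$. A discrete $C$-definable set is finite, and its points have entries in $\operatorname{cl}(C)$.

**(F2)** The operator $\operatorname{cl}$ is a pregeometry with rank function $\operatorname{rk}$. Thus $\operatorname{rk}(a\mid C)$ depends on $C$ only through $\operatorname{cl}(C)$, does not increase with $C$, and is attained on a finite subset of $C$. It vanishes exactly when $a\subset\operatorname{cl}(C)$. It is additive:
$$\operatorname{rk}(a,b\mid C)=\operatorname{rk}(a\mid C)+\operatorname{rk}(b\mid C,a).$$

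In particular, for finite $C$ and tuples $a_1,\dots,a_q$,
$$\operatorname{rk}(a_1,\dots,a_q)\le|C|+\sum_l\operatorname{rk}(a_l\mid C).\tag{5}$$
If $C$ is countable, there are only countably many $C$-definable sets, so $\operatorname{rk}(\cdot\mid C)$ is Borel.

**Lemma 1.** *Let $g:\mathbb R^p\to\mathbb R^m$ be $C$-definable and $C^1$ near $t$, with Jacobian of rank at least $r$ at $t$. Then $\operatorname{rk}(t\mid C,g(t))\le p-r$. If also $\operatorname{rk}(t\mid C)=p$, then $\operatorname{rk}(g(t)\mid C)\ge r$.*

*Proof.* Choose $r$ independent columns of the Jacobian, and let $t^*$ list the other $p-r$ entries of $t$. Consider the points that have these same $p-r$ entries and the same image $g(t)$. By the inverse function theorem, $t$ is isolated among them. The isolated points form a discrete set definable over $(C,g(t),t^*)$. So $t\subset\operatorname{cl}(C,g(t),t^*)$ by (F1), which proves the first claim.

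The second follows from $\operatorname{rk}(t\mid C)=\operatorname{rk}(g(t)\mid C)+\operatorname{rk}(t\mid C,g(t))$. ∎

### A.2 Free statistics

Definition 2 involves no parameters. The next lemma shows that parameters, such as network weights, almost surely make no difference.

**Lemma 2.** *Let $T$ be $\delta$-free and let $C$ be countable. Let $Z,Z'$ be random vectors in $\mathbb R^n$, each having a density, with any joint law. Then almost surely $\operatorname{rk}(T(Z)\mid C)=nk$ and*
$$\operatorname{rk}\big(T_J(Z')\mid C,T(Z)\big)\ge(k-\delta)|J|\qquad\text{for all }J\subset\{i:Z_i\ne Z_i'\}.$$
*In particular, $T(Z)$ almost surely avoids any given tame set of dimension less than $nk$.*

*Proof.* Put $r_J=nk+(k-\delta)|J|$. By additivity, it suffices to show that almost surely $\operatorname{rk}(T(Z),T_J(Z')\mid C)\ge r_J$ for all such $J$, including $J=\emptyset$.

If this fails, there are a fixed $J$ and a finite $C_0\subset C$ for which the event
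$$Z_i\ne Z_i'\ \text{ for all }i\in J,\qquad\operatorname{rk}\big(T(Z),T_J(Z')\mid C_0\big)\le r_J-1$$
has positive probability. Take $q>|C_0|$ independent copies $(Z^l,Z'^l)$. With positive probability, the event occurs for all of them.

Almost surely, all coordinates lie in $\Omega$, sites from different copies are distinct, and (4) holds with $F_0$ the sites of $Z^1,\dots,Z^q$. Let $F$ consist of $F_0$ and the sites $(i,Z_i'^l)$ with $i\in J$. Then (4) and (5) give
$$q\,r_J\le\operatorname{rk}T(F)\le|C_0|+q(r_J-1),$$
which contradicts $q>|C_0|$.

For the last statement, let $C$ contain the parameters of the given set. ∎

## B PROOFS

### B.1 Proof of Theorem 1

#### B.1.1 Main steps of the proof

Step I removes the noise and equates the likelihood ratios of the two models. Step II splits the second model's latents into one coordinate and the rest. A count on a random grid shows that, at almost every point, each true source is constant on a set of positive measure in one of these two directions.

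For a diffeomorphism this quickly gives the result (Step III). For Borel decoders, the constant value could still jump from one set to another. Steps IV and V exclude this, because $k$ statistics cannot encode two different values of a source.

#### B.1.2 Proof

**Step I.** Fix $u$. By (i), the characteristic functions of $f_*P_u$ and $\tilde f_*\tilde P_u$ agree on a dense set. They are continuous, so the two laws are equal.

An injective Borel map between Euclidean spaces sends Borel sets to Borel sets and has a Borel inverse (Kechris, 1995, Corollary 15.2). The set $D=\tilde f^{-1}(f(\mathbb R^n))$ is therefore Borel. It has full $\tilde P_0$-measure, so it is conull. The map $h=f^{-1}\circ\tilde f$ is Borel and injective on $D$, and sends $\tilde P_u$ to $P_u$. Extend it by zero outside $D$.

For Borel $S\subset D$, injectivity gives
$$\tilde P_u(S)=P_u(h(S))=\int_S\frac{dP_u}{dP_0}\circ h\;d\tilde P_0 .$$
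Taking logarithms of the likelihood ratios, we obtain a constant $c\in\mathbb R^m$ such that
$$\Psi\big(T(h(\tilde z))\big)=\tilde\Psi\big(\tilde T(\tilde z)\big)+c\qquad\text{for a.e. }\tilde z.\tag{6}$$
Let $C_0$ be a finite set containing $c$ and parameters that define $\Psi$ and $\tilde\Psi$.

Both priors have positive densities, so preimages of null sets under $h$ are null. From now on we use only this fact, the injectivity of $h$, and (6). We may thus give $\tilde z$ the standard Gaussian law $\gamma$, under which its coordinates are independent and $h(\tilde z)$ has a density.

Call $\tilde z\in D$ *good* if the following hold:

- equation (6) holds at $\tilde z$;
- $h(\tilde z)\in\Omega^n$;
- $\Psi$ is $C^1$ near $T(h(\tilde z))$ and satisfies the assumed rank conditions there.

By (F1) and Lemma 2, almost every point is good.

**Step II.** Fix $j\in[\tilde n]$ and write $\tilde z=(a,b)$, where $a=\tilde z_j$ and $b$ collects the other coordinates. Let $(A,B)\sim\gamma$, and define
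$$\rho_i(a,b)=\mathbb P\big(h_i(a,B)=h_i(a,b)\big),\qquad\kappa_i(a,b)=\mathbb P\big(h_i(A,b)=h_i(a,b)\big).$$
We claim that
$$\rho_i+\kappa_i>0\quad\text{a.e., for every }i.\tag{7}$$

Suppose not. Then there are a nonempty $J\subset[n]$, an integer $R$, and a Borel set $S$ of good points with $\gamma(S)>0$, on which
$$\rho_i=\kappa_i=0\quad(i\in J),\qquad\max(\rho_i,\kappa_i)\ge1/R\quad(i\notin J).$$
Draw independent copies $A_1,\dots,A_K$ of $A$ and $B_1,\dots,B_K$ of $B$. Two applications of Jensen's inequality give
$$\mathbb P\big((A_p,B_q)\in S\ \text{for all }p,q\big)\ge\mathbb P\big((A_1,B_q)\in S\ \text{for all }q\big)^K\ge\gamma(S)^{K^2}>0.$$
Work on this event, and put $Z^{pq}=h(A_p,B_q)$.

For $i\in J$, the $K^2$ numbers $Z_i^{pq}$ are almost surely distinct. Two in the same row differ because $\rho_i=0$, and two in the same column differ because $\kappa_i=0$. Any other two are, before conditioning, independent variables with densities.

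For $i\notin J$, each $Z_i^{pq}$ is an atom of mass at least $1/R$ of one of the $2K$ laws of $h_i(A_p,\cdot)$ and $h_i(\cdot,B_q)$. So these numbers take at most $2KR$ distinct values.

Fix an outcome with these properties. Let $C$ consist of $C_0$, the entries of all $\tilde T(A_p,B_q)$, and the entries of all $T_i(Z_i^{pq})$ with $i\notin J$. The statistics $\tilde T$ are univariate, so
$$|C|\le|C_0|+K\tilde n\tilde k+2KRnk.\tag{8}$$

For each $(p,q)$, the map $t_J\mapsto\Psi(t_J,T_{J^c}(Z^{pq}))$ is $C$-definable. By (6), its value at $T_J(Z^{pq})$ lies in $\operatorname{cl}(C)$. Assumption (iv) and Lemma 1 yield
$$\operatorname{rk}\big(T_J(Z^{pq})\mid C\big)\le(k-\delta)|J|-1.$$
Let $F$ be the set of the $K^2|J|$ distinct sites $(i,Z_i^{pq})$ with $i\in J$. By (4) with $F_0=\emptyset$, and by (5),
$$(k-\delta)|J|K^2\le\operatorname{rk}T(F)\le|C|+K^2\big((k-\delta)|J|-1\big).$$
Hence $K^2\le|C|$, which contradicts (8) for large $K$. This proves (7).

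**Step III: case (a).** The gradient of a $C^1$ function vanishes a.e. on each level set, and only countably many level sets have positive measure. Apply this to $h_i(a,\cdot)$ and to $h_i(\cdot,b)$. It shows that $\nabla_bh_i=0$ a.e. on $\{\rho_i>0\}$, and $\partial_ah_i=0$ a.e. on $\{\kappa_i>0\}$.

By (7) and continuity, $\partial_jh_i\,\partial_lh_i=0$ everywhere, for all $j\ne l$. The invertible Jacobian of $h$ therefore has exactly one nonzero entry in each row and column. Their positions are locally constant, and hence constant on $\mathbb R^n$. So $h$ has the form in Definition 1.

**Step IV: case (b), locating the second model's statistics.** Keep $j$ fixed, and let
$$I(a,b)=\{i:\rho_i(a,b)>0\}.$$
Let $\mathcal A_i(b)$ be the countable set of atoms of the law of $h_i(A,b)$. By (7), for a.e. $(a,b)$,
$$h_i(a,b)\in\mathcal A_i(b)\qquad\text{for all }i\notin I(a,b).\tag{9}$$
Moreover, $I(a,b)\ne\emptyset$ a.e. Otherwise, for some $b$, the map $h(\cdot,b)$ would be injective on a set of positive measure while taking only countably many values there. Add (9) and $I\ne\emptyset$ to the definition of a good point.

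Give $(a,b)$ the *label* $(I,h_I(a,b))$, where $I=I(a,b)$. For fixed $a$ there are only countably many labels, since each $h_i(a,b)$ with $i\in I$ is an atom of $h_i(a,B)$. So if $B_1,B_2,\dots$ are independent copies of $B$, then almost surely some $(A,B_l)$ is good and has the same label as $(A,B)$. By Fubini's theorem, we can fix a deterministic sequence $b_1,b_2,\dots$ that has this property for a.e. $(a,b)$.

Now let $C$ consist of $C_0$, the second model's statistics of the coordinates of all $b_l$, and all $T_i(s)$ with $s\in\mathcal A_i(b_l)$. This set is countable and does not depend on $(a,b)$.

For a.e. $(a,b)$, put $z=h(a,b)$ and $I=I(a,b)$. Choose $l$ as above and put $w=h(a,b_l)$. Then $w_I=z_I$, and $T_{I^c}(w)\subset C$ by (9). Define
$$g(t_I)=\Psi\big(t_I,T_{I^c}(w)\big),\qquad y=g(T_I(z)).$$
The map $g$ is $C$-definable. Because $(a,b_l)$ is good, $g$ is $C^1$ near $T_I(z)$, and
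$$\operatorname{rank}\partial_Jg(T_I(z))\ge\max(k,\ \delta|J|+1)\qquad\text{for }\emptyset\ne J\subset I.\tag{10}$$
Equation (6) at $(a,b_l)$ gives
$$y\subset\operatorname{cl}\big(C,\tilde T_j(a)\big).\tag{11}$$

By Lemma 2, $\operatorname{rk}(T_I(z)\mid C)=k|I|$ for a.e. $(a,b)$. Lemma 1 and (10) then give $\operatorname{rk}(y\mid C)\ge k$. On the other hand, by (11) and additivity,
$$k\ge\tilde k\ge\operatorname{rk}\big(\tilde T_j(a)\mid C\big)=\operatorname{rk}(y\mid C)+\operatorname{rk}\big(\tilde T_j(a)\mid C,y\big).$$
So the last term vanishes. Since $y\subset\operatorname{cl}(C,T(z))$, we conclude that
$$\tilde T_j(a)\subset\operatorname{cl}\big(C,T(h(a,b))\big)\qquad\text{for a.e. }(a,b).\tag{12}$$

**Step V: case (b), conclusion.** Let $B'$ be an independent copy of $B$. Put $Z=h(A,B)$ and $Z'=h(A,B')$. Let $I',g',y'$ be the objects of Step IV at $(A,B')$, and let
$$J=\{i\in I':Z_i\ne Z_i'\}.$$
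By (11) at $(A,B')$ and (12) at $(A,B)$, almost surely $y'\subset\operatorname{cl}(C,T(Z))$. Also, $T_{I'\setminus J}(Z')$ is part of $T(Z)$. If $J\ne\emptyset$, apply Lemma 1 and (10) to $g'$ as a function of $t_J$. This gives
$$\operatorname{rk}\big(T_J(Z')\mid C,T(Z)\big)\le(k-\delta)|J|-1.$$
By Lemma 2, this has probability zero.

Thus almost surely $Z_i=Z_i'$ for every $i\in I'$. Conditioning on $(A,B')$ shows that $\rho_i\in\{0,1\}$ a.e.

Let $S_{ij}$ be the Borel set of those $a$ for which $h_i(a,\cdot)$ is a.e. constant, and call the constant $\psi_{ij}(a)$. Since $I\ne\emptyset$ a.e., the union $\bigcup_iS_{ij}$ is conull for each $j$.

Say that latent $j$ *carries* source $i$ if $S_{ij}$ has positive measure. Every latent carries at least one source. If two latents $j\ne j'$ carried the same source $i$, then
$$\psi_{ij}(\tilde z_j)=h_i(\tilde z)=\psi_{ij'}(\tilde z_{j'})$$
for a.e. $\tilde z$ with $\tilde z_j\in S_{ij}$ and $\tilde z_{j'}\in S_{ij'}$. Then $h_i$ would be constant on a set of positive measure. This is impossible, because $h(\tilde z)$ has a density.

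Hence $\tilde n\le n$, and so $\tilde n=n$. Each source $i$ is carried by exactly one latent $\pi(i)$, the map $\pi$ is a permutation, and $S_{i\pi(i)}$ is conull. Therefore $h_i(\tilde z)=\psi_{i\pi(i)}(\tilde z_{\pi(i)})$ a.e. Restricting $h$ to almost any line parallel to axis $\pi(i)$ shows that $\psi_{i\pi(i)}$ is injective on a conull set. ∎

### B.2 Proof of Corollary 1

By Theorem 1, equation (6) becomes
$$\sum_i\Big[L_{\{i\}}^\top T_i\big(\psi_i(\tilde z_{\pi(i)})\big)-\tilde L_{\{\pi(i)\}}^\top\tilde T_{\pi(i)}(\tilde z_{\pi(i)})\Big]=c\quad\text{a.e.}$$
The summands depend on different coordinates, so each is a.e. constant. The matrix $L_{\{i\}}^\top$ has rank $k$, and applying a left inverse gives the stated relation.

If $M_i$ were singular, $T_i(z_i)$ would lie a.e. in an affine hyperplane. Lemma 2 excludes this. ∎

### B.3 Proof of Theorem 2

We take $\Omega=\mathbb R$. Fix $q$ and, for now, the points $z^1,\dots,z^q$.

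Suppose that (4) fails for a set $F$ of $N$ sites, $p$ of which lie outside $F_0$. By (F1), $T(F)$ then belongs to a $C^1$ submanifold $V\subset\mathbb R^{kN}$ with
$$\dim V<kN-p.$$
We can take $V$ from a fixed countable list, by decomposing each set definable without parameters. There are thus countably many choices for $V$, for the sites taken from $F_0$, and for the source indices of the other $p$ sites. Fix one such choice.

The positions $s$ of the $p$ other sites range over the open set $O\subset\mathbb R^p$ on which all $N$ sites are distinct. Condition on the coefficients $\xi_{ijl}$ with $l\ge N$, and collect the remaining ones in $\theta\in\mathbb R^{nkN}$. The map
$$\Phi:\mathbb R^{nkN}\times O\to\mathbb R^{kN},\qquad\Phi(\theta,s)=T(F),$$
is $C^1$. Since $\tanh$ is injective, Lagrange interpolation shows that its derivative in $\theta$ is surjective. Hence $\Phi^{-1}(V)$ is empty or a $C^1$ manifold of dimension
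$$nkN+p-(kN-\dim V)<nkN.$$
Its projection to the $\theta$-space is null. So for fixed $z^1,\dots,z^q$, a violation of (4) has probability zero.

The tuple $T(F)$ is jointly continuous in $\xi$, the points $z^l$ and $s$, with $\xi$ in a compact cube. Each $V$ is $\sigma$-compact. The set of $(\xi,z^1,\dots,z^q)$ for which one of the above incidences occurs is therefore a countable union of projections of $\sigma$-compact sets, and is Borel. By Fubini's theorem, for almost every $\xi$ there is no violation for a.e. $(z^1,\dots,z^q)$. Intersecting over $q$ completes the proof. ∎

### B.4 Proof of Theorem 3

**Step I: open sets.** Enumerate all pairs consisting of a list $(i_1,\dots,i_p)$ of source indices and a closed set $V\subset\mathbb R^{kp}$ of dimension less than $kp$, definable without parameters.

Let $\mathcal G_N$ be the set of $G\in H_\alpha$ for which some compact $\Omega_N\subset[-N,N]$ has the following two properties, with $T=T^0+G$.

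- The set $[-N,N]\setminus\Omega_N$ has measure less than $2^{-N}$.
- For each of the first $N$ pairs, $(T_{i_1}(s_1),\dots,T_{i_p}(s_p))\notin V$ for every admissible $s\in\Omega_N^p$.

Here $s$ is *admissible* if $|s_l-s_{l'}|\ge1/N$ whenever $l\ne l'$ and $i_l=i_{l'}$. The admissible points form a compact set and $V$ is closed, so $\mathcal G_N$ is open.

**Step II: density.** Let $G$ be Lipschitz with compact support. View $T=T^0+G$ as a map $\mathbb R\to\mathbb R^{nk}$, and let $\Lambda$ be its Lipschitz constant on $[-N,N]$. Fix $\eta\in(0,1)$ with $2N\eta<2^{-N}$, and cut $[-N,N]$ into equal cells of length $\tau<1/N$.

Define $\varphi$ to be the identity outside $[-N,N]$. On a cell $[a,a+\tau]$, let it equal $a$ on the *plateau* $[a,a+(1-\eta)\tau]$ and then rise affinely to $a+\tau$.

The difference $T\circ\varphi-T$ has compact support and is bounded by $\Lambda\tau$. It is Lipschitz with constant $\Lambda'=\Lambda(1+1/\eta)$. Its Hölder seminorm is therefore at most $(2\Lambda\tau)^{1-\alpha}(\Lambda')^\alpha$, and it tends to zero in $H_\alpha$ as $\tau\to0$.

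Let $\Omega_N$ be the union of the plateaus, and let $v$ be the finite vector of all values of $T\circ\varphi$ on them. The plateaus are disjoint compact intervals. By adding small multiples of Lipschitz bump functions, we can move $v$ to any nearby point while keeping the statistics constant on each plateau.

For admissible $s$, sites with the same index lie on different plateaus. So $(T_{i_l}(s_l))_l$ consists of distinct coordinates of $v$. The forbidden values of $v$ thus form a finite union of null sets, and an arbitrarily small move avoids them. Hence $\mathcal G_N$ is dense.

**Step III: conclusion.** By Baire's theorem, $\bigcap_N\mathcal G_N$ is a dense $G_\delta$ set. For $G$ in this set, let $\Omega=\liminf_N\Omega_N$. It is conull by the Borel–Cantelli lemma.

Any finite set $F$ of sites in $[n]\times\Omega$ is admissible for all large $N$. So $T(F)$ avoids every enumerated set $V$ of the corresponding size. By (F1), $\operatorname{rk}T(F)=k|F|$. ∎

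### B.5 Proof of Theorem 4

The derivation of (6) does not use freeness. Partition $\mathbb R^n$ according to the piece of $\Psi$ containing $T(h(\tilde z))$ and the piece of $\tilde\Psi$ containing $\tilde T(\tilde z)$. On each part, after removing a null set, apply a left inverse of the matrix of $\Psi$ to (6). This gives $T\circ h=M\tilde T+c$.

For the second claim, it suffices to prove that $\partial_jh_i\,\partial_lh_i=0$ for $j\ne l$, as in Step III of Section B.1. Suppose that both factors are nonzero on an open set $U$.

Near a point where $T_i'$ and $T_i''$ are independent, the vectors $T_i'(s)$ and $T_i'(s')$ are independent for $s\ne s'$. Such points are dense, and $h_i$ is an open map. So we may shrink $U$ until this independence holds for all distinct $s,s'\in h_i(U)$.

Let $S$ be the intersection of $U$ with one of the parts, chosen to have positive measure. Write $\tilde z=(a,b)$ with $a=\tilde z_j$. On $S$, the function $T_i\circ h_i$ is a function of $a$ plus a function of $b$. For fixed $b,b'$, the $C^1$ map
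$$a\mapsto T_i(h_i(a,b))-T_i(h_i(a,b'))$$
is therefore constant on $\{a:(a,b),(a,b')\in S\}$. Its derivative vanishes a.e. on that set, so
$$T_i'(h_i(a,b))\,\partial_ah_i(a,b)=T_i'(h_i(a,b'))\,\partial_ah_i(a,b').$$
This forces $h_i(a,b)=h_i(a,b')$ for a.e. triple with $(a,b),(a,b')\in S$. These triples have positive measure. So for some $a$, a level set of $h_i(a,\cdot)$ has positive measure in the corresponding slice of $U$. This contradicts $\partial_lh_i\ne0$ on $U$. ∎

### B.6 Proof of Proposition 1

Write $r=\Psi\circ T$. Let $h$ be a Borel bijection of $\mathbb R^n$ that preserves null sets in both directions. Suppose that $r\circ h=\tilde\Psi\circ\tilde T$ for a tame $\tilde\Psi$ and univariate statistics $\tilde T$.

Set $\tilde f=f\circ h$, $\tilde E_0=0$ and $\tilde E_u=\tilde\Psi_u$. Let $\tilde Q$ be a positive density of $h^{-1}(z)$ under $P_0$. This defines a model with the same observed laws. It remains to find such an $h$ that is not a.e. of the form in Definition 1.

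**Part 1.** Let $\Sigma(z)=(z_1+z_2,z_2,\dots,z_n)$. Take $h=\Sigma$, $\tilde T_i(s)=s$ and $\tilde\Psi=r\circ\Sigma$.

**Part 2.** If $\Psi$ does not depend on $t_1$, take $h=\Sigma$ and keep $T$ and $\Psi$.

If $r$ is a diffeomorphism, both $h=r^{-1}$ and $h=r^{-1}\circ\Sigma$ qualify, with $\tilde T_i(s)=s$ and linear $\tilde\Psi$. They cannot both be componentwise.

**Part 3.** If $r$ is constant, take $h=\Sigma$. Otherwise, after relabelling, $\partial_1r\ne0$ on a set of positive measure. There the locally Lipschitz map $\Phi(z)=(r(z),z_2,\dots,z_n)$ has an invertible derivative. It is therefore bi-Lipschitz on some compact set $S$ of positive measure (Federer, 1969, Lemma 3.2.2).

For a small nonzero vector $v$ along the second axis, $\Phi(S)\cap(\Phi(S)-v)$ has positive measure. Choose a Borel subset $W$ of it with positive measure and diameter less than $|v|$. Exchange $W$ and $W+v$ by translation, and transport this exchange to $S$ through $\Phi$. Let $h$ be the resulting map, extended by the identity.

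Then $r\circ h=r$, so we can keep $T$ and $\Psi$. The map $h$ moves a set of positive measure and is the identity outside a bounded set. Since $n\ge2$, a componentwise map with the latter property is a.e. the identity. So $h$ is not componentwise.

**Part 4.** Take $h(z)=(z_1,\operatorname{sgn}(z_1)z_2,z_3,\dots,z_n)$, with $\operatorname{sgn}0=1$. Put
$$\tilde T_1(s)=(T_1(s),\operatorname{sgn}s),\qquad\tilde T_2(s)=(T_2(s),T_2(-s)),$$
and keep the other statistics, padding each with zeros to length $2k$. Let $\tilde\Psi$ use the sign to select one half of $\tilde T_2$, and then apply $\Psi$. ∎

## C REMARKS ON PREVIOUS WORK

### C.1 Previous work on identifiability

Step I of the proof of Theorem 1 is the deconvolution and likelihood-ratio argument of Khemakhem et al. (2020a), in the measurable form used by Xi and Bloem-Reddy (2023). That the base measure may be dependent was observed by Khemakhem et al. (2020b).

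The closest model is that of Lu et al. (2022). They separate curved univariate statistics from a ReLU network of the latents, using the fact that the network's second derivatives vanish. Theorem 4 develops their idea. Its networks act on the statistics themselves, may be unrelated across environments, and do not enlarge the rank condition. Theorem 1 also allows smooth interactions, which this idea does not cover.

Zhang et al. (2024) allow nonparametric smooth priors. They use $2n+e+1$ environments, where $e$ is the number of edges of the latent Markov network, together with a sparsity constraint. Their conclusion does not separate any sources when the network is complete. Our priors are more structured than theirs, but the graph is unrestricted and every source is recovered.

Two environments are used by Yang et al. (2022) for volume-preserving decoders, and three by Montagna and Locatello (2026) for triangular ones. Both assume independent sources. Manring and Huang (2026) exploit a different contrast in regularity, between kinks in the densities of independent sources and an analytic decoder.

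### C.2 Origins of the tools

Inequality (4) is a predimension inequality in the style of Hrushovski (1993). Similar transcendence conditions define the generic functions of Zilber (2002) and the strongly transcendental functions of Le Gal (2010). The proof of Theorem 2 is a parametric transversality argument, and that of Theorem 3 adapts the category method of Mycielski (1964).

Holding typical points fixed in a dimension count comes from probabilistic embedding theorems (Barański et al., 2020). Measures whose projections are all almost surely injective, a phenomenon related to our two-environment case, appear in Barański et al. (2023). Comparing the parameter count of a superposition with that of a general function goes back to Hilbert's thirteenth problem.
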